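\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\fat}{fat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Self-Training for Every Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a teacher model and unlabeled data can help a student from a given hypothesis class. Suppose that the teacher has Hellinger error $\delta$ and that its pseudo-labels disagree with the true labels at rate $\eta$. For every binary-label class under the linear loss, which includes the $0$--$1$ loss, the minimax excess risk from $n$ labeled and $m$ unlabeled examples is
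\[
R(m+n)+\delta\sqrt\eta\,R(\lceil n\delta^2\rceil)
\]
up to universal constants, where $R$ is the worst-case Rademacher complexity of the class. The upper bound holds for every bounded loss and label space. For $\delta\ge n^{-1/2}$ it is attained, without tuning, by a doubly robust loss with one weight per labeled example. The original doubly robust loss is optimal for deterministic teachers. With noisy labels and rich classes, the optimal rate can be polynomially smaller than that of self-training, of supervised learning, of the doubly robust loss, and of any mixture of them chosen with hindsight. We also obtain the optimal rate under covariate shift with inexact importance weights. The main tool is a new inequality: the Gaussian width of $2^k$ functions, under any measure, is controlled by their Rademacher complexity on $k$ points.
\end{abstract}

\section{Introduction}

In self-training, a student model is fitted to a few true labels and to many pseudo-labels supplied by a teacher. The pseudo-labels enlarge the sample, but they pass the teacher's bias on to the student. \citet{zhu2023} removed this bias with a doubly robust loss. They showed that its gradient at the optimum is of order $(m+n)^{-1/2}$ if the teacher is always right, and of order $n^{-1/2}$ otherwise.

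Real teachers lie between these extremes, labels are noisy, and students often come from classes whose learning curves are much slower than $n^{-1/2}$. The quantitative form of the problem raised by Zhu et al.\ is therefore the following:
\begin{quote}
\emph{For a given student class and a given quality of teacher, what is the smallest achievable excess risk, and which training loss achieves it?}
\end{quote}

One might expect that it suffices to choose between trusting the teacher and debiasing it. We show that this is true for VC classes and false in general. An optimal learner uses the labels to compare students that are far apart, and uses the teacher to compare students that are close together.

\subsection{Main results}

We observe labeled examples $(X_i,Y_i)_{i\le n}$ and unlabeled examples $(X_i)_{n<i\le n+m}$. The label has conditional law $p(\cdot\mid x)$. The teacher is a fixed conditional law $q(\cdot\mid x)$, possibly a point mass, from which we independently draw pseudo-labels $\tilde Y_i\sim q(\cdot\mid X_i)$. With $H^2(\mu,\mu')=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, we describe the teacher by two numbers:
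\begin{align}\label{eq:teacher}
\E\, H^2\big(p(\cdot\mid X),q(\cdot\mid X)\big)\le\delta^2,\qquad \Prob(Y\ne\tilde Y)\le\eta .
\end{align}
The first measures bias, and one may take $2\delta^2$ to be the teacher's excess cross-entropy. The second also reflects label noise. The first left-hand side never exceeds the second, so we take $0<\delta^2\le\eta\le1$. We describe the student class $\Theta$ and the loss $\ell_\theta$ by
\[
R(k)=\sup_{(x_1,y_1),\dots,(x_k,y_k)}\E_\sigma\sup_{\theta\in\Theta}\frac1k\sum_{i=1}^k\sigma_i\ell_\theta(x_i,y_i),
\]
where the $\sigma_i$ are independent uniform signs and points may be repeated.

\begin{theorem}[Informal]
For every class and every bounded loss, one can achieve expected excess risk
\[
O\Big(R(m+n)+\delta\sqrt\eta\,R(\lceil n\delta^2\rceil)\Big).
\]
A single procedure does so for all $\eta$ and all $\delta\ge n^{-1/2}$. For every binary-label class under the linear loss, no procedure does better. All constants are universal.
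\end{theorem}

The second term is the cost of the teacher's imperfection. Three special cases are instructive.
\begin{itemize}
\item For a class of VC dimension $d\ge1$, it is $\min(\delta\sqrt\eta,\sqrt{d\eta/n})$. This is the better of the rates of pure pseudo-labeling and of the doubly robust loss.
\item For a deterministic teacher with error rate $\eta\ge 1/n$, it is $\eta R(\lceil n\eta\rceil)$. The doubly robust loss is then optimal for every class.
\item If $R(k)\asymp k^{-\gamma}$ with $\gamma<1/2$, $\eta\asymp1$ and $n\delta^2\ge1$, it is $\delta^{1-2\gamma}n^{-\gamma}$. Lipschitz functions on $[0,1]^d$, $d\ge3$, have $\gamma=1/d$. For $\gamma=1/4$ and $\delta=n^{-1/4}$, the teacher alone, the labels alone and the doubly robust loss all give $n^{-1/4}$, while the optimum is $n^{-3/8}$.
\end{itemize}

\subsection{Related work}

\textbf{Debiased self-training.}
The loss of \citet{zhu2023} is closely related to prediction-powered inference \citep{ppi} and to the debiased risk of \citet{schmutz}. PPI++ \citep{ppipp} mixes it with the supervised loss, and \citet{shoham} tune the mixture online. \citet{dao} use an input-dependent correction to trade bias against variance in distillation. \citet{xia} give upper bounds for pseudo-label training over general classes, with an additive term for the teacher's error.

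The closest minimax results concern structured regression models. \citet{zhou} assumes that the teacher's residual is $\beta$-H\"older with $L_2$ norm at most $\delta$. The resulting rate is $\min(\delta^2,n^{-2\beta/(2\beta+d)})$, and selecting between two estimators attains it up to an $O(1/n)$ term. \citet{su} assume a smooth calibration function, and \citet{yamamoto} treat kernel student--teacher pairs. We allow an arbitrary student class and impose no structure on the teacher's error.

\vspace{0.1in}
\textbf{Semiparametric and nonparametric estimation.}
Constraining only the error of a given pilot estimate is the structure-agnostic viewpoint of \citet{bkw} and \citet{jin}, who study scalar functionals. Our lower bound for the product term in Section~\ref{sec:mismatch} adapts their random-sign construction. Minimizing a norm subject to constraints on residual correlations is familiar from the Dantzig selector \citep{dantzig} and from balancing weights \citep{zubizarreta,gu}. Discarding the fine scales of an empirical measure is how smooth densities are estimated in Wasserstein distance \citep{nilesweed}. There a wavelet basis supplies the scales, while here they must be extracted from an arbitrary class.

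\vspace{0.1in}
\textbf{Empirical processes.}
We rely on the entropy estimates of \citet{mv} and \citet{rv}. Inserting them into Dudley's integral would lose a logarithm, which Theorem~\ref{thm:few} avoids. That theorem is in the spirit of results on computing operator norms with few vectors \citep{tj,js}, and we borrow the device of random halving from that literature. In those results the number of vectors depends on a linear dimension. Here it is the logarithm of a cardinality.

\section{Minimax Self-Training}

All examples are independent and, until Section~\ref{sec:mismatch}, have the same covariate distribution. Let $L(\theta)=\E\,\ell_\theta(X,Y)$ and $\cE(\theta)=L(\theta)-\inf_\Theta L$. Write $\cP(\delta,\eta)$ for the set of distributions satisfying \eqref{eq:teacher}. A learner may be randomized, and must return an element of $\Theta$. The letters $C,c$ denote positive universal constants.

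\begin{assumption}
The loss is bounded, and on every finite list of examples the set of loss vectors is closed.
\end{assumption}
This ensures that empirical extrema are attained. Ties are broken by a fixed rule, and we take measurability for granted. All of this is automatic for a finite class with a bounded loss, and no bound depends on $|\Theta|$.

Define the rectifier $r_\theta\in\mathbb R^n$ by $r_{\theta,i}=\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,\tilde Y_i)$. For a weight vector $\alpha\in\mathbb R^n$, let
\begin{align}\label{eq:loss}
\cL^{\alpha}(\theta)=\frac1{m+n}\sum_{i=1}^{m+n}\ell_\theta(X_i,\tilde Y_i)+\frac1n\langle\alpha,r_\theta\rangle .
\end{align}
The choice $\alpha=0$ is pure pseudo-labeling, $\cL^{\mathsf{PL}}$. The choice $\alpha=\frac n{m+n}\one$ is ordinary self-training, and $\alpha=\one$ is the doubly robust loss $\cL^{\mathsf{DR}}$. We write $\cL^{\mathsf{TL}}$ for the empirical risk on the true labels. By $m=\infty$ we mean that the first term of \eqref{eq:loss} is replaced by its expectation.

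Our procedure has three steps.
\begin{enumerate}
\item \emph{Order the students from coarse to fine}, by farthest-point traversal \citep{gonzalez}. Fix $\theta_1$. For $j<2^n$, let $\theta_{j+1}$ maximize $\min_{a\le j}\|r_\theta-r_{\theta_a}\|_2$.
\item \emph{Measure the noise at each resolution.} For $u\in\mathbb R^n$, put
\[
\|u\|_{(j)}=\max_{a,b\le j}\langle u,r_{\theta_a}-r_{\theta_b}\rangle,\qquad w_j=\E_\sigma\|\sigma\|_{(j)}.
\]
\item \emph{Apply the smallest sufficient correction.} Let
\begin{align}\label{eq:alpha}
\hat\alpha=\argmin\big\{\|\alpha\|_2:\ \|\one-\alpha\|_{(j)}\le16\,w_j\text{ for }2\le j\le2^n\big\},
\end{align}
and return a minimizer $\hat\theta$ of $\cL^{\hat\alpha}$.
\end{enumerate}
The program \eqref{eq:alpha} is convex, and $\alpha=\one$ is feasible. Its constraints require the omitted part of the doubly robust correction to be no larger than noise at each resolution. The procedure does not use $\delta$, $\eta$ or $R$, and it does not split the sample.

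\subsection{Motivating example: Many means}\label{sec:example}

Let $X\in\{1,2,\dots\}$, $Y\in\{\pm1\}$ and $0<\gamma<1/2$. A student is a function with $|h(j)|\le j^{-\gamma}$ for all $j$, and its loss is $1-yh(x)$. The task is thus to find the signs of the means $u_j=\E[Y\one\{X=j\}]$. Taking the inputs $1,\dots,k$ for the lower bound, and using Cauchy--Schwarz for the upper bound, gives $R(k)\asymp_\gamma k^{-\gamma}$.

Let $m=\infty$. Estimate $u_j$ from the labels for $j\le k$, and from the teacher for $j>k$. The resulting excess risk is at most
\[
2\sum_{j\le k}j^{-\gamma}\sqrt{\Prob(X=j)/n}+2k^{-\gamma}\,\E\big|\E[Y-\tilde Y\mid X]\big|\ \lesssim_\gamma\ \frac{k^{1/2-\gamma}}{\sqrt n}+\delta k^{-\gamma}.
\]
For $k\asymp n\delta^2$ this is of order $\delta^{1-2\gamma}n^{-\gamma}$. No mixture of the standard losses achieves this rate.

\begin{proposition}\label{prop:mix}
In this example, let $m=\infty$ and $512/n\le\delta^2\le1$. For $\lambda$ in the probability simplex, let $\hat h_\lambda$ minimize $\lambda_0\cL^{\mathsf{PL}}+\lambda_1\cL^{\mathsf{TL}}+\lambda_2\cL^{\mathsf{DR}}$. There are a teacher and a distribution in $\cP(\delta,1)$ for which
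\[
\E\inf_\lambda\cE(\hat h_\lambda)\ge c\min(\delta,n^{-\gamma}).
\]
\end{proposition}
The proof is in Appendix~\ref{app:dr}. This family contains the curriculum losses of \citet{zhu2023} and the PPI++ losses with parameter in $[0,1]$. Since the infimum is inside the expectation, the bound applies to every tuning rule.

\subsection{Guarantee for general loss}

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $m\ge0$, and let the distribution belong to $\cP(\delta,\eta)$. If $n\delta^2\ge1$, then
\[
\E\,\cE(\hat\theta)\le4R(m+n)+C\delta\sqrt\eta\,R(\lceil n\delta^2\rceil).
\]
If $n\delta^2<1$, a minimizer of $\cL^{\mathsf{PL}}$ satisfies the same bound.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It begins by conditioning on the covariates and on the \emph{unordered} pairs $\{Y_i,\tilde Y_i\}$. What remains random is which member of each pair is the true label. This is a vector of independent signs whose mean has norm of order $\sqrt n\delta$, and the sequence $\theta_j$ does not depend on it. We then split the error at the first $2^k$ students, with $k=\lceil n\delta^2\rceil$. The following inequality controls both the noise on these students and their distance from all the others.

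\begin{theorem}\label{thm:few}
Let $k\ge1$, and let $F$ be a set of at most $2^k$ bounded real functions with worst-case Rademacher complexity $R_F$. For any number of points $z_i$, any real weights $a_i$, and independent standard Gaussians $g_i$,
\[
\E\max_{f\in F}\sum_i g_ia_if(z_i)\le C\|a\|_2\sqrt k\,R_F(k).
\]
\end{theorem}
The proof is in Appendix~\ref{app:few}.

\subsection{Lower bounds for every class}\label{sec:lower}

For the lower bounds we use the following \emph{binary model}. The label is $Y\in\{\pm1\}$ and the covariate is $X=(V,U)$. Here $V$ is the student's input, and $U\in[-1,1]$ is the teacher's score, so that $\E[\tilde Y\mid X]=U$. Every binary teacher takes this form once its score is recorded. The model allows the teacher to use features that the student lacks.

The students form an arbitrary class of functions $h_\theta(v)\in[-1,1]$, and $\ell_\theta=1-yh_\theta(v)$. This linear loss equals the hinge loss and the absolute loss, and it is twice the $0$--$1$ loss for classifiers. In this model $R$ is also the worst-case Rademacher complexity of $\{h_\theta\}$.

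\begin{theorem}\label{thm:lower}
In the binary model, for every class, all $n\ge1$, $m\ge0$ and $0<\delta^2\le\eta\le1$,
\[
\inf_{\tilde\theta}\sup_{\cP(\delta,\eta)}\E\,\cE(\tilde\theta)\ \asymp\ R(m+n)+\delta\sqrt\eta\,R(\lceil n\delta^2\rceil),
\]
with universal constants. For $\delta^2=\eta$, the same holds when the teacher is restricted to be deterministic, that is, $U\in\{\pm1\}$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The case $m=0$ shows that $R$ is, up to constants, the supervised minimax learning curve of the class. That curve alone therefore determines the value of a teacher. We can also locate the original doubly robust loss exactly.

\begin{proposition}\label{prop:dr}
If $n\eta\ge1$, a minimizer of $\cL^{\mathsf{DR}}$ has expected excess risk at most $4R(m+n)+32\eta R(\lceil n\eta\rceil)$. In the binary model with $m=\infty$ and $n\eta\ge100$, for every class there is a distribution with $p=q$ and $\Prob(Y\ne\tilde Y)\le\eta$ on which its expected excess risk is at least $c\,\eta R(\lceil n\eta\rceil)$.
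\end{proposition}
The proof is in Appendix~\ref{app:dr}. For $n\delta^2\ge1$, the factor lost by the doubly robust loss in this setting is thus the growth of $\sqrt kR(k)$ between $k=n\delta^2$ and $k=n\eta$.

Curvature can give faster rates when the teacher is very accurate. Otherwise, for rich classes, Theorem~\ref{thm:upper} remains sharp.

\begin{proposition}\label{prop:curved}
In the binary model, replace the loss by $\mathrm{const}-yh+\psi(h)$ with $0\le\psi(h)\le h^2$, and let $R$ still refer to $\{h_\theta\}$. Put $k=\lceil n\delta^2\rceil$. Suppose that on some $k$ inputs the class realizes every vector in $\{\pm aR(k)\}^k$, where $0<a\le1$. If $\delta\sqrt\eta\ge40R(k)$, then for every $m$ the minimax excess risk is at least $a^2\delta\sqrt\eta\,R(k)/40$.
\end{proposition}
The proof is in Appendix~\ref{app:lower}. The proposition covers $(y-h)^2/2$ and $\log(1+e^{-2yh})$. Both are $2$-Lipschitz in $h$, so Theorem~\ref{thm:upper} matches it by contraction. For the class of Section~\ref{sec:example} with $m=\infty$ and $\eta=1$, the rate $\delta^{1-2\gamma}n^{-\gamma}$ is therefore optimal under both losses whenever $\delta\ge C_\gamma n^{-\gamma/(1+2\gamma)}$.

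\subsection{The case of distribution mismatch}\label{sec:mismatch}

Now let the unlabeled covariates have the target law $P_X$, and let the labeled covariates have law $Q_X$, with the same $p(\cdot\mid x)$. We are given a fixed bounded estimate $\hat\pi\ge0$ of $\pi=dP_X/dQ_X$, and we assume that
\begin{align}\label{eq:shift}
\E_QH^2\big(p(\cdot\mid X),q(\cdot\mid X)\big)\le\delta^2,\quad \E_Q[\hat\pi(X)^2\one\{Y\ne\tilde Y\}]\le\eta,\quad \E_Q(\hat\pi-\pi)^2\le\kappa^2.
\end{align}
We make two changes to the procedure. The first term of \eqref{eq:loss} is averaged over the unlabeled examples only, and $r_{\theta,i}$ is multiplied by $\hat\pi(X_i)$.

\begin{theorem}\label{thm:shift}
Under \eqref{eq:shift}, with $m\ge1$ and $1/n\le\delta^2\le1$, the excess risk on the target satisfies
\[
\E\,\cE(\hat\theta)\le C\Big(R(m)+\delta\sqrt\eta\,R(\lceil n\delta^2\rceil)+\delta\kappa R(1)\Big).
\]
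Conversely, consider the binary model with an additional integer covariate that both student and teacher ignore. If $\hat\pi\equiv1$, $m\ge n$ and $\max(\delta^2,\kappa^2)\le\eta\le1$, then this is the minimax rate over \eqref{eq:shift} for every class.
\end{theorem}
The proof is in Appendix~\ref{app:shift}. The error of the weights enters only through its product with the error of the teacher, and this term does not grow with the complexity of the class.

\section{Conclusions}

We have found the minimax rate of learning from a teacher, labels and unlabeled data, class by class and without logarithmic factors. Full debiasing is optimal for deterministic teachers. For probabilistic teachers, it suffices to debias about $2^{n\delta^2}$ representative students, and debiasing all of them can cost a polynomial factor.

Our results are statistical and concern the worst case over distributions. The program \eqref{eq:alpha} has exponentially many constraints, and we do not know whether polynomially many calls to a risk minimization oracle can achieve the same rate. A sharp formula for every class under curved losses also remains open.

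\appendix

\section{Preliminaries}

We use symmetrization, Dudley's entropy bound, and the following standard facts \citep{blm,hdp}.
\begin{itemize}
\item \emph{Contraction:} $\E\sup_{t\in A}\sum_i\sigma_ia_it_i$ is nondecreasing in each $|a_i|$.
\item \emph{Khintchine:} $\E|\langle\sigma,t\rangle|\ge\|t\|_2/\sqrt2$.
\item \emph{Gaussian maxima:} $N$ centered Gaussians of variance at most $1$ have expected maximum at most $\sqrt{2\log N}$.
\item \emph{Sudakov:} if $t_1,\dots,t_N$ are pairwise at distance at least $e$, then $\E\max_j\langle g,t_j\rangle\ge c\,e\sqrt{\log N}$.
\item \emph{Sudakov--Fernique:} increasing all the increment variances of a centered Gaussian process does not decrease its expected maximum.
\item \emph{Convex Poincar\'e:} a convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4\Lambda^2$.
\end{itemize}

For a class $F$, put $T(k)=kR_F(k)$. This function is subadditive, and it is nondecreasing by Jensen's inequality. Hence
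\begin{align}\label{eq:subadd}
T(K)\le\lceil K/k\rceil\,T(k).
\end{align}

\begin{lemma}\label{lem:weights}
For $j\le k$, points $z_1,\dots,z_j$ and $a\in\mathbb R^j$,
\[
\E\sup_{f\in F}\sum_{i\le j}\sigma_ia_if(z_i)\le3\|a\|_2\sqrt k\,R_F(k).
\]
In particular, $\sqrt jR_F(j)\le3\sqrt kR_F(k)$.
\end{lemma}
\begin{proof}
Scale so that $\|a\|_2^2=k$, and repeat $z_i$ exactly $\lceil a_i^2\rceil$ times. This uses at most $2k$ points. The sum $S_i$ of the signs attached to the copies of $z_i$ is symmetric, with $\E|S_i|\ge|a_i|/\sqrt2$. Jensen's inequality in the variables $|S_i|$, followed by contraction, gives
\[
2T(k)\ge\E\sup_f\sum_i\sigma_i|S_i|f(z_i)\ge2^{-1/2}\,\E\sup_f\sum_i\sigma_ia_if(z_i).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}

Points $z_1,\dots,z_j$ are $s$-shattered by $F$ if there are levels $b_i$ such that, for each set $I\subseteq\{1,\dots,j\}$, some $f\in F$ has $f(z_i)\ge b_i+s$ on $I$ and $f(z_i)\le b_i$ off $I$. Let $\fat(F,s)$ be the largest such $j$.

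We use a theorem of \citet{mv}, in the form of inequality (2.10) of \citet{rv} with $p=20$ and $q=\infty$. If $G$ is a class of functions bounded by $1$, $\mu$ is a finitely supported probability measure and $0<t<1/2$, then every $t$-separated set $G'\subseteq G$ in $L_{20}(\mu)$ satisfies
\begin{align}\label{eq:mv}
\log|G'|\le C\fat(G,ct)\log(1/t).
\end{align}
The next lemma is a variant of Theorem~1.3 of \citet{rv}. We include its derivation from \eqref{eq:mv}.

\begin{lemma}\label{lem:entropy}
Let $F$ be finite, with $\fat(F,s)\le B/s^2$ for all $s>0$. For each finitely supported probability measure $\mu$ and each $s>0$, the class $F$ has a partition into at most $\exp(CB/s^2)$ sets of $L_4(\mu)$-diameter at most $s$.
\end{lemma}
\begin{proof}
By scaling, it suffices to find $\exp(CB)$ sets of diameter at most a universal constant. Choose an integer $I\ge1$ such that $|f|\le2^I$ on the support of $\mu$ for all $f\in F$. For each $f$ we construct approximations $f_I=0,f_{I-1},\dots,f_0$.

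Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and put $t_i=2^{-2-i/4}$. For each possible value $\phi$ of $f_{i+1}$, consider the class $G_\phi=\{[(f'-\phi)/2^{i+1}]:f'\in F\}$. A set that is $t$-shattered after clipping is $t$-shattered before clipping, with the same levels. Hence $\fat(G_\phi,t)\le\fat(F,2^{i+1}t)$. By \eqref{eq:mv}, $G_\phi$ contains a $t_i$-net in $L_{20}(\mu)$ of log-cardinality at most $CB(i+1)2^{-3i/2}$. Let $u_i$ be a point of this net closest to $[(f-f_{i+1})/2^{i+1}]$, and set $f_i=f_{i+1}+2^{i+1}u_i$. Summing the log-cardinalities shows that $f_0$ takes at most $\exp(CB)$ values.

Say that step $i$ \emph{fails} at a point if $u_i$ differs there from $[(f-f_{i+1})/2^{i+1}]$ by more than $1/2$. By Markov's inequality, this happens on a set of measure at most $(2t_i)^{20}\le2^{-5i}$. If $|f-f_{i+1}|\le2^{i+1}$ at a point and step $i$ does not fail there, then $|f-f_i|\le2^i$. So $|f-f_0|\le1$ where no step fails. Where $i$ is the largest failing index,
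\[
|f-f_0|\le2^{i+1}+\sum_{j=0}^i2^{j+1}\le2^{i+3}.
\]
Therefore $\|f-f_0\|_{L_4(\mu)}^4\le1+\sum_{i\ge0}2^{4(i+3)}2^{-5i}\le C$. Partition $F$ according to the value of $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
If $R_F(k)=0$, then $R_F(1)=0$ by Lemma~\ref{lem:weights}, so all the functions coincide and the claim is trivial. Otherwise, scale so that $R_F(k)=1$.

\emph{Step 1: entropy.} If $j$ points are $s$-shattered, then $j\le k$ because $|F|\le2^k$. Lemma~\ref{lem:weights} gives $js/2\le3\sqrt{jk}$, so $\fat(F,s)\le36k/s^2$. Combine Lemma~\ref{lem:entropy} with the partition into singletons. For each finitely supported $\mu$ and each $j\in\mathbb Z$, we obtain a partition $\mathcal A_j$ of $F$ into sets of $L_4(\mu)$-diameter at most $2^j$, with
\begin{align}\label{eq:ent}
\log|\mathcal A_j|\le Ck\min(1,4^{-j}).
\end{align}

\emph{Step 2: halving.} Let $G^\mu$ be the centered Gaussian process on $F$ with covariance $\mu(ff')$. Let $\Gamma(M)$ be the supremum of $\E\max_fG^\mu_f$ over uniform measures $\mu$ on lists of $M$ points. We claim that
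\begin{align}\label{eq:halve}
\Gamma(2M)\le\Gamma(M)+C\sqrt k\,(k/M)^{1/4}.
\end{align}
Let $\mu$ be uniform on $z_1,z_1',\dots,z_M,z_M'$. In the rest of this step, norms refer to $\mu$. Keep $z_i$ if $\sigma_i=1$ and $z_i'$ otherwise, and let $\mu_\sigma$ be uniform on the points kept. For a function $u$, put
\[
Z_u=(\mu_\sigma-\mu)(u^2)=\frac1{2M}\sum_i\sigma_i\big(u(z_i)^2-u(z_i')^2\big).
\]
The increment $Z_u-Z_{u'}$ is subgaussian with parameter at most
\[
M^{-1/2}\|u^2-u'^2\|_2\le M^{-1/2}\|u+u'\|_4\|u-u'\|_4.
\]
Let $\Delta_j$ be the maximum of $|Z_{f-f'}|$ over $f,f'\in F$ with $\|f-f'\|_4\le2^{j+1}$. Since $Z_0=0$, Dudley's bound and \eqref{eq:ent} give
\begin{align}\label{eq:Delta}
\E\Delta_j\le C2^j\sqrt{k/M}\int_0^{2^{j+2}}\min(1,1/s)\,ds\le C\sqrt{k/M}\,\min(2^{2j},2^{3j/2}).
\end{align}

Now fix $\sigma$. Attach an independent standard Gaussian $g_{j,A}$ to each cell $A\in\mathcal A_j$. Write $A_j(f)$ for the cell containing $f$, and define
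\[
G'_f=G^{\mu_\sigma}_f+\sum_j\sqrt{\Delta_j}\,g_{j,A_j(f)}.
\]
The sum runs over the finitely many $j$ for which some pair satisfies $2^j<\|f-f'\|_4\le2^{j+1}$. Such a pair lies in different cells of $\mathcal A_j$, so
\[
\E(G'_f-G'_{f'})^2\ge\mu_\sigma\big((f-f')^2\big)+2\Delta_j\ge\mu\big((f-f')^2\big).
\]
The outer inequality is trivial for pairs at distance zero. Sudakov--Fernique now gives
\[
\E\max_fG^\mu_f\le\Gamma(M)+\sum_j\sqrt{2\Delta_j\log|\mathcal A_j|}.
\]
Average over $\sigma$. By Jensen's inequality, \eqref{eq:ent} and \eqref{eq:Delta}, the $j$th summand has mean at most $C\sqrt k(k/M)^{1/4}\min(2^j,2^{-j/4})$. These bounds are summable over $j\in\mathbb Z$, which proves \eqref{eq:halve}.

\emph{Step 3: iteration.} Applying Lemma~\ref{lem:weights} conditionally on $(|g_i|)_{i\le k}$ gives $\Gamma(k)\le3\sqrt k$. Summing \eqref{eq:halve} over $M=k,2k,4k,\dots$ then gives $\Gamma(2^lk)\le C\sqrt k$ for every $l$. Any probability vector on the points $z_i$ is a limit of uniform measures on lists of length $2^lk$. By continuity, $\E\max_fG^\mu_f\le C\sqrt k$ for every finitely supported $\mu$. Giving $z_i$ mass $a_i^2/\|a\|_2^2$ completes the proof.
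\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\osc\phi=\sup_{\theta,\theta'}(\phi(\theta)-\phi(\theta'))$. A minimizer of $\cL^\alpha$ has excess risk at most $\osc(\cL^\alpha-L)$. We carry along the weight $\hat\pi$ for use in Theorem~\ref{thm:shift}. In Theorem~\ref{thm:upper} it equals $1$.

Let $\nu$ be the law of a labeled triple $Z=(X,Y,\tilde Y)$. For $z=(x,y,\tilde y)$, set
\[
\rho_\theta(z)=D(z)\big(\ell_\theta(x,y)-\ell_\theta(x,\tilde y)\big),\qquad D(z)=\hat\pi(x)\one\{y\ne\tilde y\}.
\]
Then $r_{\theta,i}=\rho_\theta(Z_i)$ and $\nu(D^2)\le\eta$. We will show that, for $n\delta^2\ge1$ and $k=\lceil n\delta^2\rceil\le n$,
\begin{align}\label{eq:main}
\E\osc\Big(\tfrac1n\langle\hat\alpha,r_\theta\rangle-\nu(\rho_\theta)\Big)\le C\delta\sqrt\eta\,R(k).
\end{align}

\emph{Step 1: reduction to independent signs.} Let $\iota$ exchange $y$ and $\tilde y$. Let $\nu'$ be the image of $\nu$ under $\iota$, and put $\bar\nu=(\nu+\nu')/2$. Write $d\nu=(1+b)\,d\bar\nu$, where $|b|\le1$ and $b\circ\iota=-b$. Since $\rho_\theta$ is odd under $\iota$ and $D$ is even, we have $\nu(\rho_\theta)=\bar\nu(b\rho_\theta)$ and $\bar\nu(D^2)\le\eta$. Given $X$, the measures $\nu$ and $\nu'$ are $p\otimes q$ and $q\otimes p$. Hence
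\begin{align}\label{eq:b}
\bar\nu(b^2)=\int\frac{(d\nu-d\nu')^2}{2(d\nu+d\nu')}\le2H^2(\nu,\nu')=2-2\,\E\big(1-H^2(p,q)\big)^2\le4\delta^2.
\end{align}

We may generate the sample as follows. Draw $\bar Z_i\sim\bar\nu$, and then independent signs $s_i$ with means $b_i=b(\bar Z_i)$. Set $Z_i=\bar Z_i$ if $s_i=1$, and $Z_i=\iota\bar Z_i$ otherwise. The density of $Z_i$ with respect to $\bar\nu$ is $\frac12(1+b)+\frac12(1-b\circ\iota)=1+b$, as required.

Put $t_\theta=(\rho_\theta(\bar Z_i))_{i\le n}$ and $\mathbf b=(b_i)_{i\le n}$. Then $r_\theta=s\odot t_\theta$, where $\odot$ is the coordinatewise product. Changing the signs of coordinates preserves distances and Rademacher averages. Thus the students $\theta_j$ and the numbers $w_j$ depend only on $\bar Z$. Define
\[
|u|_j=\max_{a,a'\le j}\langle u,t_{\theta_a}-t_{\theta_{a'}}\rangle,\qquad \mathcal K=\{u:|u|_j\le16w_j\text{ for }2\le j\le2^n\},
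\]
and let $\hat{\mathbf b}=s\odot\hat\alpha$. By \eqref{eq:alpha},
\[
\langle\hat\alpha,r_\theta\rangle=\langle\hat{\mathbf b},t_\theta\rangle,\qquad s-\hat{\mathbf b}\in\mathcal K,\qquad\|\hat{\mathbf b}\|_2=\operatorname{dist}(s,\mathcal K).
\]
In Steps 2 and 3 we condition on $\bar Z$.

\emph{Step 2: the correction is small.} Let $\xi=s-\mathbf b$. Symmetrization and contraction give $\E|\xi|_j\le2w_j$. By the choice of $\theta_2$ and Khintchine's inequality, every seminorm $|\cdot|_j$ has Lipschitz constant at most $2\|t_{\theta_1}-t_{\theta_2}\|_2\le\sqrt8\,w_2$. The convex Poincar\'e inequality gives $\operatorname{Var}|\xi|_j\le32w_2^2$.

We claim that $\Prob(\xi\in\mathcal K)\ge1/2$. If $w_2=0$, all the seminorms vanish and this is trivial. Otherwise, for $l\ge1$, let $j_l$ be the largest $j\le2^n$ with $w_j\le2^lw_2$. By Chebyshev's inequality,
\[
\sum_{l\ge1}\Prob\big(|\xi|_{j_l}>8\cdot2^lw_2\big)\le\sum_{l\ge1}\frac{32}{36\cdot4^l}<\frac12.
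\]
Suppose that none of these events occurs. For $j\ge2$, choose $l\ge1$ with $2^{l-1}w_2\le w_j\le2^lw_2$. Then $|\xi|_j\le|\xi|_{j_l}\le16w_j$, which proves the claim.

The variable $d=\operatorname{dist}(\xi,\mathcal K)$ is a convex $1$-Lipschitz function of $s$, and it vanishes with probability at least $1/2$. So $(\E d)^2/2\le\operatorname{Var}d\le4$. Since $\operatorname{dist}(s,\mathcal K)\le\|\mathbf b\|_2+d$, we obtain
\begin{align}\label{eq:bhat}
\E\|\hat{\mathbf b}\|_2\le\|\mathbf b\|_2+3.
\end{align}

\emph{Step 3: coarse and fine scales.} Let $J=2^k$ and $W=\E_g\max_{j\le J}\langle g,t_{\theta_j}\rangle$. The functions $\ell_\theta(x,y)-\ell_\theta(x,\tilde y)$ have worst-case Rademacher complexity at most $2R(k)$. Theorem~\ref{thm:few}, with weights $\mathbf D=(D(\bar Z_i))_{i\le n}$, gives
\begin{align}\label{eq:W}
W\le C\|\mathbf D\|_2\sqrt k\,R(k).
\end{align}
Jensen's inequality gives $w_J\le2W/\E|g_1|\le3W$. Let $e=\max_\theta\min_{j\le J}\|t_\theta-t_{\theta_j}\|_2$. By the farthest-point rule, the vectors $t_{\theta_1},\dots,t_{\theta_J}$ are pairwise at distance at least $e$. Sudakov's inequality therefore gives $e\le CW/\sqrt k$. Replacing each $t_\theta$ by the nearest of these vectors shows that
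\[
\osc\langle u,t_\theta\rangle\le|u|_J+2e\|u\|_2\qquad\text{for all }u\in\mathbb R^n.
\]
Apply this to $u=\hat{\mathbf b}-\mathbf b=\xi-(s-\hat{\mathbf b})$, using \eqref{eq:bhat}. Apply it also to $u=\sigma\odot\mathbf b$, using contraction. We get
\begin{align*}
\E_s\osc\langle\hat{\mathbf b}-\mathbf b,t_\theta\rangle&\le18w_J+2e(2\|\mathbf b\|_2+3),\\
\E_\sigma\osc\langle\sigma\odot\mathbf b,t_\theta\rangle&\le w_J+2e\|\mathbf b\|_2.
\end{align*}
By \eqref{eq:W}, both right-hand sides are at most $CR(k)\|\mathbf D\|_2(\sqrt k+\|\mathbf b\|_2)$.

\emph{Step 4: removing the conditioning.} The sum $\langle\mathbf b,t_\theta\rangle=\sum_i(b\rho_\theta)(\bar Z_i)$ has i.i.d.\ terms with mean $\nu(\rho_\theta)$. By symmetrization,
\[
\E\osc\big(\langle\mathbf b,t_\theta\rangle-n\nu(\rho_\theta)\big)\le2\,\E\osc\langle\sigma\odot\mathbf b,t_\theta\rangle.
\]
We have $\E\|\mathbf D\|_2^2\le n\eta$, and $\E\|\mathbf b\|_2^2\le4n\delta^2$ by \eqref{eq:b}. By Step 3 and Cauchy--Schwarz, the left side of \eqref{eq:main} is at most $Cn^{-1}R(k)\sqrt{n\eta}\,(\sqrt k+2\sqrt n\delta)$. Since $k\le2n\delta^2$, this proves \eqref{eq:main}.

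\emph{Step 5: conclusion.} For $\hat\pi\equiv1$ we have $L(\theta)=\E\,\ell_\theta(X,\tilde Y)+\nu(\rho_\theta)$. By symmetrization, the first term of \eqref{eq:loss} minus its mean has expected oscillation at most $4R(m+n)$. Together with \eqref{eq:main}, this proves the first assertion.

For the second assertion, note that $|\ell_\theta-\ell_{\theta'}|\le2R(1)$ pointwise. Thus
\[
\osc\nu(\rho_\theta)\le4R(1)\,\bar\nu(|b|D)\le8\delta\sqrt\eta\,R(1).
\]
This replaces \eqref{eq:main} when $\alpha=0$ and $\lceil n\delta^2\rceil=1$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:curved}}\label{app:lower}

\begin{lemma}\label{lem:hidden}
Let $\sigma$ be uniform on $\{\pm1\}^k$, let $O$ be an observation, and put $\bar\sigma=\E[\sigma\mid O]$. Suppose that the law of $\bar\sigma$ is invariant under sign changes of its coordinates, and that $\E\bar\sigma_i^2\le\tau^2$ for all $i$. If $\tilde\theta$ depends only on $O$ and on independent randomness, then for all inputs $v_1,\dots,v_k$,
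\[
\E\sum_i\sigma_ih_{\tilde\theta}(v_i)\le3\tau kR(k).
\]
\end{lemma}
\begin{proof}
The left side equals $\E\sum_i\bar\sigma_ih_{\tilde\theta}(v_i)$, which is at most $\E\sup_\theta\sum_i\bar\sigma_ih_\theta(v_i)$. By sign invariance and Lemma~\ref{lem:weights}, this is at most $3\,\E\|\bar\sigma\|_2\sqrt kR(k)$.
\end{proof}

Call $v_1,\dots,v_k$ \emph{hard} if $\E\sup_\theta\sum_i\sigma_ih_\theta(v_i)\ge\frac34kR(k)$. Hard inputs exist by the definition of $R$. For hard inputs and $\tau\le1/6$, the lemma gives
\begin{align}\label{eq:regret}
\E\Big[\sup_\theta\sum_i\sigma_ih_\theta(v_i)-\sum_i\sigma_ih_{\tilde\theta}(v_i)\Big]\ge\frac{kR(k)}4.
\end{align}
Each construction below draws $\sigma$ uniformly, and a lower bound on the average over $\sigma$ holds for some fixed $\sigma$. Examples are generated from a uniform index $I\in\{1,\dots,k\}$, which we reveal to the learner.

A \emph{neutral example} has $V=v_1$ and $Y=U$, where $U$ is a fair sign. The teacher is always right on neutral examples, and every student has the same expected linear loss on them.

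\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. It suffices to prove a lower bound for each of the two terms.

\emph{First term.} Let $N=m+n$ and $k=36N$, and take hard inputs. Let $V=v_I$ and $Y=U=\sigma_I$, so that the teacher makes no errors. Then $\bar\sigma_i=\sigma_i$ if index $i$ has been seen, and $\bar\sigma_i=0$ otherwise. Hence $\E\bar\sigma_i^2\le1/36$. By \eqref{eq:regret} and Lemma~\ref{lem:weights}, the expected excess risk is at least $R(36N)/4\ge R(N)/72$.

\emph{Second term.} Let $k=\lceil n\delta^2\rceil$, take hard inputs, and put $\beta=\delta/(10\sqrt\eta)$. With probability $1-\eta$, draw a neutral example. Otherwise let $V=v_I$ and $U=0$, and let $Y$ have mean $\beta\sigma_I$. A sign with mean $u$ has squared Hellinger distance at most $u^2$ from a fair sign, and also Kullback--Leibler divergence at most $u^2$. So the distribution lies in $\cP(\delta,\eta)$, even if some of the $v_i$ coincide. Its risk is
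\[
L(\theta)=1-\frac{\eta\beta}k\sum_i\sigma_ih_\theta(v_i).
\]
Only labels with index $i$ carry information about $\sigma_i$, and there are $n\eta/k$ of them on average. Flipping $\sigma_i$ together with these labels preserves the joint law, which gives sign invariance. By Pinsker's inequality, $\E\bar\sigma_i^2$ is at most twice the mutual information between $\sigma_i$ and the data. Hence
\begin{align}\label{eq:info}
\E\bar\sigma_i^2\le2n\eta\beta^2/k\le1/50.
\end{align}
By \eqref{eq:regret}, the expected excess risk is at least $\eta\beta R(k)/4=\delta\sqrt\eta\,R(k)/40$.

When $\delta^2=\eta$, we may replace $U=0$ by an independent fair sign. The Hellinger constraint then follows from the disagreement constraint, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curved}]
Use the second construction on the given $k$ inputs, with $\beta=a\delta/(10\sqrt\eta)$. Put $\varepsilon=aR(k)$, and drop the constant from the loss. As in \eqref{eq:info}, we may take $\tau=a/6$. Since $\psi\ge0$, Lemma~\ref{lem:hidden} shows that the learner's expected risk is at least $-\eta\beta\varepsilon/2$. The student with values $\varepsilon\sigma_i$ has risk at most $-\eta\beta\varepsilon+\varepsilon^2$. The hypothesis $\delta\sqrt\eta\ge40R(k)$ says that $\varepsilon\le\eta\beta/4$. The expected excess risk is therefore at least $\eta\beta\varepsilon/4=a^2\delta\sqrt\eta\,R(k)/40$.
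\end{proof}

\section{Proofs of Propositions~\ref{prop:mix} and~\ref{prop:dr}}\label{app:dr}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Give input $1$ mass $1/2$, label mean $\delta/2$ and teacher mean $-\delta/2$. Give each of the inputs $2,\dots,n+1$ mass $1/(2n)$, with label mean and teacher mean both equal to $1/2$. The squared Hellinger error is $\frac12(1-\sqrt{1-\delta^2/4})\le\delta^2$.

Let $A_j=\frac1n\sum_{i\le n}Y_i\one\{X_i=j\}$, and define $B_j$ in the same way from the $\tilde Y_i$. Whenever
\[
\Phi_j=(\lambda_0+\lambda_2)\E B_j+(\lambda_1+\lambda_2)A_j-\lambda_2B_j
\]
is negative, we have $\hat h_\lambda(j)=-j^{-\gamma}$. Put $\bar\lambda=\lambda_1+\lambda_2$.

Let $G$ count the inputs $j\ge2$ that occur exactly once in the labeled sample and have $Y=-1$, $\tilde Y=1$ there. Then $G\le n$, and
\[
\E G/n=\tfrac12\big(1-\tfrac1{2n}\big)^{n-1}\cdot\tfrac3{16}\ge\tfrac3{64}.
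\]
If $\bar\lambda>1/4$, each such input has $\Phi_j\le(1/4-\bar\lambda)/n<0$. In that case $\cE(\hat h_\lambda)\ge G(n+1)^{-\gamma}/(2n)$.

Let $\Omega$ be the event that $|A_1-\delta/4|<\delta/4$ and $|B_1+\delta/4|<\delta/4$. Chebyshev's inequality gives $\Prob(\Omega^c)\le16/(n\delta^2)\le1/32$. If $\bar\lambda\le1/4$, then on $\Omega$,
\[
\Phi_1=-(1-2\bar\lambda)\delta/4+\bar\lambda(A_1-\delta/4)-\lambda_2(B_1+\delta/4)<0.
\]
In that case $\cE(\hat h_\lambda)\ge\delta/2$. Combining the two cases,
\[
\inf_\lambda\cE(\hat h_\lambda)\ge\tfrac12\min\big(\delta,(n+1)^{-\gamma}\big)\,\one_\Omega\,G/n.
\]
Finally, $\E[\one_\Omega G/n]\ge3/64-1/32=1/64$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
Write $T(k)=kR(k)$, with $T(0)=0$. Let $K$ be the number of labeled examples with $Y_i\ne\tilde Y_i$. The rectifier vanishes on all other examples. Symmetrization and \eqref{eq:subadd} give
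\[
\E\osc\Big(\tfrac1n\langle\one,r_\theta\rangle-\nu(\rho_\theta)\Big)\le\frac8n\,\E T(K)\le\frac{16}nT(\lceil n\eta\rceil)\le32\eta R(\lceil n\eta\rceil).
\]
The upper bound follows as in Step 5 of Appendix~\ref{app:upper}.

For the lower bound, let $k=\lfloor n\eta/100\rfloor$ and $\beta=2k/(n\eta)\le1/50$, and take hard inputs. With probability $1-\eta$, draw a neutral example. Otherwise let $V=v_I$ and $U=\beta\sigma_I$, and let $Y$ have mean $U$. Then $p=q$.

Let $K_i$ count the disagreements with index $i$, and let $S_i$ be the sum of their true labels. The vector $(K_i)$ is independent of $\sigma$. Given $\sigma$ and $(K_i)$, the $S_i$ are independent sums of $K_i$ fair signs. Since $\eta\beta/k=2/n$,
\[
\cL^{\mathsf{DR}}(\theta)=1-\frac2n\sum_i(\sigma_i+S_i)h_\theta(v_i),\qquad L(\theta)=1-\frac2n\sum_i\sigma_ih_\theta(v_i).
\]
So the minimizer depends only on $O=(K_i,\sigma_i+S_i)_{i\le k}$. By exchangeability, $\bar\sigma_i=(\sigma_i+S_i)/(K_i+1)$. This vector is sign invariant, and the binomial law of $K_i$ gives
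\[
\E\bar\sigma_i^2=\E\frac1{K_i+1}\le\frac1{\E K_i}=\frac{2k}{n\eta(1-\beta^2)}\le\frac1{36}.
\]
By \eqref{eq:regret}, the expected excess risk is at least $T(k)/(2n)$. Since $\lceil n\eta\rceil\le200k$, inequality \eqref{eq:subadd} shows that this is at least $\eta R(\lceil n\eta\rceil)/400$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

\emph{Upper bound.} Use the notation of Appendix~\ref{app:upper}, where $\nu$ now has covariate law $Q_X$. Put $\rho^0_\theta(z)=\ell_\theta(x,y)-\ell_\theta(x,\tilde y)$. The target risk is
\[
L(\theta)=\E_P\ell_\theta(X,\tilde Y)+\nu(\rho_\theta)+\nu\big((\pi-\hat\pi)\rho^0_\theta\big).
\]
The error in estimating the first term has expected oscillation at most $4R(m)$. The error for the second term is bounded by \eqref{eq:main}. The integrand of the third term is odd under $\iota$, so that term equals $\bar\nu(b(\pi-\hat\pi)\rho^0_\theta)$. By \eqref{eq:b} and Cauchy--Schwarz, its oscillation is at most $8\delta\kappa R(1)$.

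\emph{Lower bound.} Taking $P_X=Q_X$ in Theorem~\ref{thm:lower} gives the first two terms, because $R(m)\le3\sqrt2\,R(m+n)$ for $m\ge n$ by Lemma~\ref{lem:weights}.

For the third term, choose $v_1$ with $\osc h_\theta(v_1)\ge R(1)$. Put $a=\kappa/(2\sqrt\eta)$ and $\beta=\delta/(2\sqrt\eta)$, both of which are at most $1/2$. Let $M=n^2$. Draw independent fair signs $\omega$ and $\zeta_2,\zeta_4,\dots,\zeta_{2M}$, and set $\zeta_{2j-1}=-\zeta_{2j}$.

Under both laws, an example is neutral with probability $1-\eta$, and its additional covariate is then $0$. Otherwise $V=v_1$, $U=0$, and the additional covariate equals $j\in\{1,\dots,2M\}$ with probability $1/(2M)$ under $P$ and $(1+a\zeta_j)/(2M)$ under $Q$. The label then has mean $\omega\beta(\zeta_j-a)$. The squared Hellinger error is at most $\eta(3\beta/2)^2\le\delta^2$, and $\E_Q(\pi-1)^2\le2\eta a^2\le\kappa^2$. So \eqref{eq:shift} holds. The target risk is
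\[
L(\theta)=1+\omega\eta\beta a\,h_\theta(v_1).
\]

The unlabeled data are independent of $(\omega,\zeta)$, and so is the pair $\{2j-1,2j\}$ into which each non-neutral labeled example falls. With probability at least $1/2$, no pair receives two labeled examples. For each $j$ and each $y\in\{\pm1\}$,
\[
\E_\zeta\big[(1+a\zeta_j)\big(1+y\omega\beta(\zeta_j-a)\big)\big]=1.
\]
Hence, on that event, the whole sample is independent of $\omega$. Averaged over $\omega$, every student has excess risk $\eta\beta a\osc h_\theta(v_1)/2$. The expected excess risk of any learner is therefore at least $\eta\beta aR(1)/4=\delta\kappa R(1)/16$. \qed

\end{document}
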